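\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\KK{{\mathbb K}}
\def\CC{{\mathcal C}}
\def\CE{{\mathcal E}}
\def\CI{{\mathcal I}}
\def\CK{{\mathcal K}}
\def\CS{{\mathcal S}}
\def\CW{{\mathcal W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Traces of short words in two matrices]{Elliptic Matrices and the Algebraic Independence of Traces of Short Words in Two Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

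\begin{abstract}
In the second-order limit, the traces of cyclically distinct words in a complex elliptic matrix and its adjoint form a non-degenerate Gaussian family. At size $N$ they depend on only $N^2+1$ parameters. We show that this count is essentially the only obstruction. Let $K$ be the number of cyclic words in two letters of length $L$, or of length at most $L$. For fixed $\delta>0$ and large $L$, their traces on pairs of $N\times N$ matrices are algebraically independent if $N\ge\sqrt K+CL^6$, and have transcendence degree $N^2+1$ if $N\le\sqrt K-K^\delta$. Outside this window, and for physical dimension two, this proves the dimension conjecture of Czapli\'nski, Micha{\l}ek and Seynnaeve for uniform matrix product states. For large $N$ we also determine, to within two letters, the word length needed to generate the field of invariants of two matrices. For a large complex Gaussian elliptic matrix with $|\gamma|<1$, the traces pass within four letters from having a joint density to determining the matrix up to unitary similarity.
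\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Elliptic random matrix}

\begin{definition}
Let $H_1,H_2$ be independent $N\times N$ GUE matrices with entries of variance $1/N$. The \emph{complex Gaussian elliptic matrix} with parameter $\gamma$ is
\[
X=\sqrt{(1+\gamma)/2}\;H_1+\mathrm i\sqrt{(1-\gamma)/2}\;H_2 .
\]
We always assume $|\gamma|<1$, so that $X$ has a density on $M_N=M_N(\C)$.
\end{definition}

The centered traces of words in $X$ and $X^*$ have a jointly Gaussian limit as $N\to\infty$. Wu and Yin \cite{WY} computed its covariance by cutting annular pairings into spokes and arcs. In terms of $H_1,H_2$ it is the covariance that Mingo and Speicher \cite{MS} diagonalized on the cyclic Fock space. In particular the limit is non-degenerate: each new cyclic word brings a new degree of freedom.

A matrix of finite size has finitely many degrees of freedom, so this picture fails for long words. We ask at which length it fails. A related question of Sarnak, on how many power traces of one Haar unitary matrix are jointly close to Gaussian, was studied by Johansson and Lambert \cite{JL}. For power traces, algebraic independence is settled by Newton's identities. For two non-commuting letters it is already a problem.

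\subsection{Traces of words and the dimension count}

A \emph{necklace} is a nonempty word in two letters $x,y$, taken up to rotation. Let $\CC_L$ and $\CC_{\le L}$ be the complex vector spaces with bases the necklaces of length $L$ and of length at most $L$. Then
\begin{equation}\label{eq:count}
\dim\CC_L\sim 2^L/L,\qquad \dim\CC_{\le L}\sim 2^{L+1}/L .
\end{equation}
Each $P\in\CC_{\le L}$ defines a polynomial $\Tr P(A)$ on pairs $A=(A_x,A_y)\in M_N^2$. For a subspace $\CS$, let $r_\CS(N)$ be the transcendence degree of the polynomials $\Tr P$, $P\in\CS$. They are constant on conjugation orbits, which generically have dimension $N^2-1$. Hence
\begin{equation}\label{eq:upper}
r_\CS(N)\le\min\{\dim\CS,\;N^2+1\}.
\end{equation}

The tensor $(\Tr w(A))_{|w|=L}$ is a \emph{uniform matrix product state} on $L$ sites, with physical dimension $2$ and bond dimension $N$; see \cite{PVWC}. The variety of these states has dimension $r_{\CC_L}(N)$. Czapli\'nski, Micha{\l}ek and Seynnaeve conjectured that equality holds in \eqref{eq:upper} for $\CS=\CC_L$, and likewise for any number of letters \cite[Conjecture~2.14]{CMS}. They present this as an analogue of the Alexander--Hirschowitz theorem \cite{AH}.

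Write $K=\dim\CS$, so that the two terms in \eqref{eq:upper} cross at $N\approx\sqrt K$. Equality was proved in \cite[Corollary~3.18]{CMS} for $N\ge LK$. It was also proved for $L$ large in terms of $N$ \cite[Corollary~3.27]{CMS}. The latter argument needs words at least twice as long as those which span $M_N$. Even with the sharp spanning theorem of Klep and \v Spenko \cite{KS}, it therefore reaches at most $N=K^{1/4+o(1)}$. We know of no earlier result that covers the range between these two bounds. Linear relations among the same traces are studied in \cite{DMS}.

\subsection{Main results}

Our first theorem reduces the open range to a window of width $K^{o(1)}$ around $\sqrt K$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\delta>0$ and let $L\ge L_0(\delta)$. Let $\CS$ be $\CC_L$ or $\CC_{\le L}$, and let $K=\dim\CS$.
\begin{enumerate}[\rm (i)]
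\item If $N\ge\sqrt K+CL^6$, then $r_\CS(N)=K$.
\item If $1\le N\le\sqrt K-K^\delta$, then $r_\CS(N)=N^2+1$.
\item For every $N$, we have $r_\CS(N)\ge\min\{K,N^2+1\}-CL^5\sqrt K$.
\end{enumerate}
\end{theorem}

Call a set of positive integers \emph{thin} if it has at most $n^{o(1)}$ elements below $n$.

\begin{corollary}\label{cor:mps}
For every bond dimension $N$ outside a thin set, the variety of uniform matrix product states of physical dimension $2$ has the expected dimension $\min\{\dim\CC_L,N^2+1\}$ for all $L$.
\end{corollary}

The ring of conjugation invariants of $M_N^2$ is generated by traces of words of length at most $N^2$ \cite{Pro,Raz}. Its fraction field $\KK$ is generated by much shorter words. Let $\beta(N)$ be the least $L$ such that the traces of words of length at most $L$ generate $\KK$, and put
\[
L_N=\min\{L:\dim\CC_{\le L}\ge N^2+1\}=2\log_2N+\log_2\log_2N+O(1).
\]
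The theorem of Klep and \v Spenko gives $\beta(N)\le4\lceil\log_2N\rceil+1$ for $N\ge 2$.

\begin{theorem}\label{thm:field}
For all large $N$ we have $L_N\le\beta(N)\le L_N+2$. Outside a thin set of $N$ we have $\beta(N)\le L_N+1$.
\end{theorem}

We return to the elliptic matrix. Reversing words, exchanging the two letters and conjugating coefficients defines an antilinear involution of $\CC_{\le L}$. Choose a basis $P_1,\dots,P_K$ fixed by it, and set
\[
T_L(X)=\big(\Tr P_1(X,X^*),\dots,\Tr P_K(X,X^*)\big)\in\R^K .
\]
This vector lists the traces of all words of length at most $L$ without repetition.

\begin{corollary}\label{cor:elliptic}
Let $X$ be a complex Gaussian elliptic matrix with $|\gamma|<1$, and let $N$ be large.
\begin{enumerate}[\rm (i)]
\item If $L\le L_N-2$, then $T_L(X)$ has a density on $\R^K$.
\item If $L\ge L_N+2$, then the law of $T_L(X)$ is singular. Almost surely, every $X'\in M_N$ with $T_L(X')=T_L(X)$ is unitarily similar to $X$.
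\end{enumerate}
Outside a thin set of $N$, the vector $T_L(X)$ has a density if and only if $L<L_N$, and {\rm (ii)} holds for all $L>L_N$.
\end{corollary}

Thus the law of the traces is absolutely continuous with respect to its second-order Gaussian model essentially as long as the dimension count allows. We do not claim that the two laws are close. We also do not treat the sizes inside the window of Theorem~\ref{thm:main} beyond the bound (iii), real elliptic matrices, or more than two letters (see Remark~\ref{rmk:letters}).

The proof enlarges the matrices one block at a time. The gain in transcendence degree is governed by a space of bilinear forms. A large loss would single out a proper subspace depending rationally and equivariantly on the matrices, and no such subspace exists. This gives (i) and (iii), for an arbitrary large subspace of $\CC_{\le L}$. Because the subspace is arbitrary, we can set aside a small reserve of words with a long run of $x$, and show that the reserve stays almost unused. An expansion estimate for Haar unitary matrices then shows that the reserve makes each step exact, which gives (ii).

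\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation and records three algebraic lemmas. Section~\ref{sec:block} develops the block decomposition and the two rank estimates. Section~\ref{sec:proof} proves the results stated above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Some combinatorics}

The word \emph{generic} means ``on a nonempty Zariski open set''. The letter $C$ denotes absolute constants. Let $F_\ell$ be the span of the words of length $\ell$ in $\C\langle x,y\rangle$. For $P\in\CC_{\le L}$ and a word $w$, let $P[w]$ be the coefficient in $P$ of the necklace of $w$, multiplied by the number of rotations that fix $w$.

\begin{definition}
For a subspace $\CK\subset\CC_{\le L}$ and $A\in M_N^2$, put
\[
\CK(A)=\{P\in\CK:\nabla\Tr P(A)=0\},\qquad k_\CK(N)=\min_{A\in M_N^2}\dim\CK(A).
\]
\end{definition}

The space $\CK(A)$ depends only on the conjugacy class of $A$, and the minimum is attained generically. By the Jacobian criterion,
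\begin{equation}\label{eq:jac}
k_\CK(N)=\dim\CK-r_\CK(N)\ge\dim\CK-N^2-1 .
\end{equation}
Adding a zero block to $A$ shows that $k_\CK$ is non-increasing.

We use the following theorem of Klep and \v Spenko \cite[Theorem~2.2]{KS}: \emph{the words of length $2\lceil\log_2N\rceil$, evaluated at a generic $A\in M_N^2$, span $M_N$.}

\begin{lemma}\label{lem:words}
If $N\ge(2d+1)2^d$, then the words of length at most $2d$ are linearly independent at a generic $A\in M_N^2$.
\end{lemma}

\begin{proof}
By the theorem just quoted, the $4^d$ words of length $2d$ are independent at some pair $A^0$ of size $2^d$. Multiplying by a power of $x$ shows the same for the words of each smaller length. Take the direct sum of $2d+1$ distinct scalar multiples of $A^0$ and a zero block. A Vandermonde argument separates the lengths.
\end{proof}

\subsection{Equivariant subspaces and bilinear forms}

Let $GL_N\times GL_t$ act on $M_N^2\times M_t^2$ by conjugation, and on $M_{N\times t}$ and $M_{t\times N}$ in the natural way. We call a family of subspaces \emph{constructible} if its graph is a constructible set. All families below are defined by polynomial conditions and quantifiers, so they are constructible by Chevalley's theorem.

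The next lemma is a form of Amitsur's theorem that generic matrices generate a division algebra (see \cite{Ami}). The proof is the fixed point argument of Koll\'ar and Szab\'o \cite[Appendix]{RY}.

\begin{lemma}\label{lem:equiv}
Let $E$ be $M_{N\times t}$ or $M_{t\times N}$. Let $S(A,A')\subset E$ be a constructible equivariant family of subspaces, defined for generic $(A,A')\in M_N^2\times M_t^2$. Then generically $S=0$ or $S=E$.
\end{lemma}

\begin{proof}
In characteristic zero, $S$ agrees generically with a rational map to a Grassmannian. In each of the sizes $N$ and $t$, take the cyclic shift matrix and the diagonal matrix of successive roots of unity. Their images generate a finite abelian group $\Gamma\subset PGL_N\times PGL_t$. Choose linear coordinates on $M_N^2\times M_t^2$ in which $\Gamma$ acts diagonally.

A rational map from affine space to a projective variety is defined outside a set of codimension at least two. So $S$ restricts to a $\Gamma$-equivariant rational map on a coordinate hyperplane. Repeating this until we reach the origin gives a $\Gamma$-invariant subspace of $E$ of the same dimension as $S$. The shift and the diagonal matrix generate the full matrix algebra in each size. Hence this subspace is $0$ or $E$.
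\end{proof}

Let $E_1,E_2$ be vector spaces of dimension $m$. Let $\CW$ be a finite-dimensional space whose elements $h$ define, linearly in $h$, bilinear forms on $E_1\times E_2$. For a pair of subspaces $S=(S_1,S_2)$, put $|S|=\dim S_1+\dim S_2$. Let $V(S)\subset\CW^*$ be the span of the functionals $h\mapsto h(b,c)$ with $b\in S_1$ or $c\in S_2$, and put
\[
\rho_\CW(S)=\dim V(S).
\]
This function is increasing. Since $V(S+S')=V(S)+V(S')$ and $V(S\cap S')\subset V(S)\cap V(S')$, it is submodular:
\begin{equation}\label{eq:submod}
\rho_\CW(S+S')+\rho_\CW(S\cap S')\le\rho_\CW(S)+\rho_\CW(S').
\end{equation}
Let $\rho(\CW)$ be the rank, for generic $(b,c)$, of the map $h\mapsto(h(b,\cdot),h(\cdot,c))$.

The following lemma uses an argument of Flanders \cite{Fla}. It is a bilinear version of the principle that defective varieties have large contact loci \cite{CC}.

\begin{lemma}\label{lem:contact}
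If $\rho(\CW)>0$, there is a pair $S$ with $\rho_\CW(S)=\rho(\CW)$ and $|S|\ge2m+1-\rho(\CW)$.
\end{lemma}

\begin{proof}
For $z=(b,c)$, define $M(z):\CW\to(E_1\oplus E_2)^*$ by
\[
\langle M(z)h,z'\rangle=h(b,c')+h(b',c),\qquad z'=(b',c').
\]
This is symmetric in $z$ and $z'$. Fix a generic $z$, so that $M(z)$ has the maximal rank $\rho(\CW)$. Let $S_1,S_2$ be the common left and right kernels of the forms in $\ker M(z)$. Then $b\in S_1$ and $c\in S_2$, and $\rho_\CW(S)=\rho(\CW)$.

Let $h\in\ker M(z)$. For every $z''$ we have $M(z'')h\in\im M(z)$, since otherwise $M(z+\varepsilon z'')$ would have larger rank for small $\varepsilon\ne0$. So if $z'$ annihilates $\im M(z)$, then
\[
\langle M(z')h,z''\rangle=\langle M(z'')h,z'\rangle=0\quad\text{for all }z''.
\]
Thus $S_1\oplus S_2$ contains the annihilator of $\im M(z)$, which has dimension $2m-\rho(\CW)$. It also contains $(b,0)$. This vector is not in the annihilator, because $h(b,c)\ne0$ for some $h\in\CW$.
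\end{proof}

\section{Block decomposition and rank estimates}\label{sec:block}

\subsection{Block decomposition}

Let $A\in M_N^2$, $A'\in M_t^2$, $B\in M_{N\times t}^2$ and $D\in M_{t\times N}^2$. Then, as polynomials in all the variables,
\begin{equation}\label{eq:expand}
\Tr P\begin{pmatrix}A&\varepsilon B\\ \varepsilon D&A'\end{pmatrix}
=\Tr P(A)+\Tr P(A')+\varepsilon^2H_P(B,D)+O(\varepsilon^4).
\end{equation}
In the quadratic term, the two off-diagonal letters cut the necklace into two arcs. One arc is evaluated at $A$ and the other at $A'$:
\begin{equation}\label{eq:hess}
H_P(B,D)=\sum_{a,a'\in\{x,y\}}\ \sum_{p,q}P[a\,p\,a'q]\,\Tr\big(D_a\,p(A)\,B_{a'}\,q(A')\big).
\end{equation}
Here $p$ and $q$ run over all words, including the empty one.

\begin{lemma}\label{lem:glue}
Let $\CK\subset\CC_{\le L}$ be a subspace and fix $A,A',B,D$.
\begin{enumerate}[\rm (i)]
\item $k_\CK(N+t)\le\dim\{P\in\CK(A)\cap\CK(A'):H_P(B,\cdot)=0,\ H_P(\cdot,D)=0\}$.
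\item If $t=1$ and $\Tr P$ vanishes identically on $M_1^2$ for all $P\in\CK$, then
\[
k_\CK(N+1)\le\dim\{P\in\CK(A):\nabla_{A',B,D}\,H_P=0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:expand}, and divide the derivatives in $B$ and $D$ by $\varepsilon^2$. In case (ii), divide the derivatives in $A'$ by $\varepsilon^2$ as well. We obtain linear maps on $\CK$ whose kernels have dimension at least $k_\CK(N+t)$ for $\varepsilon\ne0$. The same is then true of their limit as $\varepsilon\to0$.
\end{proof}

\subsection{An approximate rank formula}

Throughout this subsection $L$ is larger than an absolute constant. Put
\[
\theta_N=\min\Big\{1,\frac{N^2}{2^{L+1}L^2}\Big\},\qquad g_m(u)=\frac{2mu}{2m+u}.
\]

\begin{proposition}\label{prop:rec}
For every subspace $\CK\subset\CC_{\le L}$ and every $N\ge1$,
\[
k_\CK(N+L)\le k_\CK(N)-g_{NL}\big(\theta_N\,k_\CK(N)\big).
\]
\end{proposition}

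\begin{proof}
Take $t=L$ and $m=NL$. Let $A$ be generic and put $k=\dim\CK(A)$.

\smallskip\noindent\emph{Step 1: There are many Hessians.}
We claim that, for generic $A'$, the map
\[
\Phi_{A'}:P\mapsto\big(\nabla\Tr P(A'),H_P\big)
\]
has rank at least $\theta_Nk$ on $\CK(A)$.

Let $d\ge0$ be maximal with $(2d+1)2^d\le N$, and let $j=\max\{0,L-2-2d\}$. If $j>0$, then $N<(2d+3)2^{d+1}\le L2^{d+1}$, so $2^{j+1}\le2^{L+1}L^2/N^2$. In all cases there are at most $1/\theta_N$ words of length at most $j$.

For each such word $q$, let $A^q\in M_L^2$ be given by $A^q_a=\sum_{s:\,q_s=a}E_{s,s+1}$. The $(1,|q|+1)$ entry of $q'(A^q)$ is $1$ if $q'=q$, and is $0$ for every other word $q'$. Suppose that $P$ lies in the kernels of all the maps $\Phi_{A^q}$. By \eqref{eq:hess},
\[
\sum_pP[a\,p\,a'q]\,p(A)=0\qquad\text{for all }a,a'\text{ and }|q|\le j .
\]
If $P$ has degree $\ell\ge2$, take $|q|=\max\{0,\ell-2-2d\}$. Only words $p$ of length at most $2d$ occur in the sum. By Lemma~\ref{lem:words}, all coefficients of $P$ of degree $\ell$ vanish, which is absurd. So $P$ is linear, and the vanishing of its gradient gives $P=0$.

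Hence some $\Phi_{A^q}$ has rank at least $\theta_Nk$ on $\CK(A)$, and the claim follows by semicontinuity.

\smallskip\noindent\emph{Step 2: Reduction to the letter $y$.}
Let $(A,A')$ be generic. Let $e$ be the codimension of $\CK'=\CK(A)\cap\CK(A')$ in $\CK(A)$. For $P\in\CK'$, the conjugation orbit of $A\oplus A'$ consists of critical points of $\Tr P$. Therefore $H_P(B,\cdot)=0$ whenever $B_a=A_aG-GA'_a$ for some $G$, and similarly for $D$.

The spectra of $A_x$ and $A'_x$ are disjoint, so $G\mapsto A_xG-GA'_x$ is invertible. It follows that $H_P$ is determined by its restriction to $B_x=0$, $D_x=0$. These restrictions, for $P\in\CK'$, form a space $\CW$ of bilinear forms on $E_1\times E_2=M_{N\times t}\times M_{t\times N}$. With $w=\dim\CW$, Step~1 says that
\begin{equation}\label{eq:ew}
e+w\ge\theta_Nk .
\end{equation}

\smallskip\noindent\emph{Step 3: Semistability.}
Suppose that $w>0$. We use the maximal destabilizing subspace, as in \cite{HN}. Let $\sigma$ be the minimum of $\rho_\CW(S_1,0)/\dim S_1$ over nonzero subspaces $S_1\subset E_1$. By \eqref{eq:submod}, the sum of two minimizers is a minimizer. The largest minimizer is nonzero, and it depends constructibly and equivariantly on $(A,A')$. By Lemma~\ref{lem:equiv} it equals $E_1$, so $\sigma=w/m$.

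The same argument applies to $E_2$. Therefore $|S|\le2m\,\rho_\CW(S)/w$ for every pair $S$. Lemma~\ref{lem:contact} gives $2m-\rho(\CW)\le2m\,\rho(\CW)/w$, that is, $\rho(\CW)\ge g_m(w)$. This also holds if $w=0$.

The function $g_m$ is increasing and $1$-Lipschitz. By Lemma~\ref{lem:glue}(i) and \eqref{eq:ew},
\[
k-k_\CK(N+L)\ge e+\rho(\CW)\ge g_m(e+w)\ge g_m(\theta_Nk).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:approx}
Let $\CK\subset\CC_{\le L}$ be any subspace of dimension $\kappa\ge2^L/(4L)$. Then
\begin{equation}\label{eq:approx}
k_\CK(N)\le\kappa-N^2+CL^5N\qquad\text{for }1\le N\le\sqrt\kappa,
\end{equation}
and $k_\CK(N)=0$ for $N\ge\sqrt\kappa+CL^6$.
\end{corollary}

\begin{proof}
Write $k=k_\CK$ and $M=\sqrt\kappa$. Since $\kappa\le2^{L+1}$, we have $\theta_n\ge n^2/(8L^3\kappa)$ for $n\le M$. For $n\le M-L$, \eqref{eq:jac} gives $k(n)\ge M(M-n)/2$. Using $g_m(u)\ge2m-4m^2/u$ in Proposition~\ref{prop:rec}, we obtain
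\[
k(n)-k(n+L)\ge2nL-\frac{32L^5\kappa}{k(n)}\ge(n+L)^2-n^2-\frac{65L^5M}{M-n}.
\]
Let $N\le M$, and sum this over $n=N-sL\ge1$ with $s\ge1$. We have $M/(M-n)\le N/(sL)$, so the error terms add up to at most $65L^4N(1+\log N)\le CL^5N$. The recursion starts at a size at most $\min\{N,L\}$, whose square is at most $NL$. This proves \eqref{eq:approx}.

For $n\ge\lfloor M\rfloor$ we now have $k(n)\le CL^5M$ and $\theta_n\ge1/(32L^3)$. Since $g_m(u)\ge\frac12\min\{2m,u\}$, Proposition~\ref{prop:rec} gives
\[
k(n+L)\le\Big(1-\frac1{CL^4}\Big)k(n).
\]
After $CL^5$ such steps the integer $k$ is smaller than $1$.
\end{proof}

\begin{remark}\label{rmk:letters}
With $d\ge3$ letters, the space $E_1$ in Step~2 is a sum of $d-1$ copies of $M_{N\times t}$. It has proper equivariant subspaces, and Step~3 no longer applies as it stands.
\end{remark}

\subsection{Matrix coefficients of short words}

Fix $\delta\in(0,1/100)$ and put
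\begin{equation}\label{eq:i}
i=\lceil(1+\delta)\log_2N\rceil .
\end{equation}
Given $A\in M_N^2$, each $f\in F_i$ defines the bilinear form $(b,c)\mapsto c\,f(A)\,b$ on columns $b$ and rows $c$. The notation of Section~\ref{sec:prelim} applies with $m=N$.

We need two published results. Let $U_x,U_y$ be independent Haar unitary matrices, acting by conjugation on traceless matrices with the Hilbert--Schmidt norm. Bordenave and Collins \cite{BC} proved that the norm of any fixed polynomial in these two operators converges in probability to its norm in the regular representation of the free group. Haagerup's inequality \cite{Haa} bounds the latter norm, for a combination of group elements of length $\ell$, by $\ell+1$ times the $\ell^2$ norm of the coefficients. Deducing bounds on dimensions from a spectral gap of this kind goes back to Lubotzky and Zelmanov \cite{LZ}.

\begin{lemma}\label{lem:expand}
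For $N\ge N_0(\delta)$ and generic $A\in M_N^2$, every pair $S$ with $|S|\le N^{\delta/5}$ satisfies $\rho_{F_i}(S)\ge0.8\,N|S|$.
\end{lemma}

\begin{proof}
Grassmannians are complete, so the set of $A$ for which some $S$ violates the bound is Zariski closed. It is enough to find one good $A$.

\smallskip\noindent\emph{Step 1: Choice of the matrices.}
For a unitary pair $U$, let $\CE(G)=\frac12(U_xGU_x^*+U_yGU_y^*)$, and let $\tau_\ell$ be the norm of $\CE^\ell$ on traceless matrices. Fix $\ell_0$ with $(\ell_0+2)^2\le2^{\delta\ell_0/10}$. By the two results above, for large $N$ there is a pair $U$ with $\tau_{\ell_0}\le(\ell_0+2)2^{-\ell_0/2}$. Since $\CE$ is a contraction,
\[
\tau_\ell^2\le2^{-(1-\delta/10)(\ell-\ell_0)}\qquad\text{for all }\ell .
\]
Write $i=i_1+i_2$ with $i_2=\lceil(1+\delta/2)\log_2N\rceil$. For large $N$,
\begin{equation}\label{eq:tau}
\tau_{i_1}^2\le N^{-\delta/3},\qquad \tau_i^2\le\tau_{i_2}^2\le N^{-1-\delta/3}.
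\end{equation}
The same bounds hold for the adjoint $\CE^*$. We take $A=U$.

\smallskip\noindent\emph{Step 2: Columns and rows separately.}
Let $\ell\in\{i_2,i\}$. For a space $S_1$ of columns with basis $b_1,\dots,b_s$, define
\[
\alpha^\ell_{S_1}:(M_{1\times N})^s\to F_\ell^*,\qquad
(c_\nu)\mapsto\Big(p\mapsto\sum_\nu c_\nu\,p(U)\,b_\nu\Big).
\]
Its image and the dimension of its kernel do not depend on the basis. For an orthonormal basis, its Gram matrix multiplied by $N2^{-\ell}$ has blocks $N\CE^\ell(b_\nu b_{\nu'}^*)$. Each block differs from $\delta_{\nu\nu'}I$ by at most $N\tau_\ell$ in Hilbert--Schmidt norm. The nullity of a Hermitian matrix is at most its squared Hilbert--Schmidt distance from the identity. By \eqref{eq:tau},
\begin{equation}\label{eq:ker}
\dim\ker\alpha^\ell_{S_1}\le s^2N^{1-\delta/3}.
\end{equation}
Exchanging rows and columns defines $\tilde\alpha^\ell_{S_2}$ for a space $S_2$ of rows. It satisfies the same bound.

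\smallskip\noindent\emph{Step 3: Columns and rows together.}
Let $s_1,s_2$ be the dimensions of $S_1,S_2$, and let $c_1,\dots,c_{s_2}$ be an orthonormal basis of $S_2$. Let $\CI$ be the preimage of $\im\alpha^i_{S_1}$ under $\tilde\alpha^i_{S_2}$. Then
\begin{equation}\label{eq:rhoI}
\rho_{F_i}(S)=\rank\alpha^i_{S_1}+Ns_2-\dim\CI .
\end{equation}

Choose ten words $u_1,\dots,u_{10}$ of length $i_1$, independently and uniformly, and put $\Pi=\sum_\nu c_\nu^*c_\nu$. The Gram matrix of the $10s_2$ rows $c_\nu u_k(U)$ has expected squared distance from the identity equal to
\[
90\,\big\|(\CE^*)^{i_1}(\Pi)\big\|_{HS}^2\le90\big(s_2^2/N+s_2\tau_{i_1}^2\big)<1 .
\]
So we may fix the words in such a way that these rows form a basis of their span $S'$.

Restricting a functional to the words that begin with $u_k$ sends $\im\alpha^i_{S_1}$ into $\im\alpha^{i_2}_{S_1}$. Hence $\tilde\alpha^{i_2}_{S'}$, written in the basis $c_\nu u_k(U)$, sends $\CI^{\oplus10}$ into $\im\alpha^{i_2}_{S_1}$. By \eqref{eq:ker},
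\[
10\dim\CI\le Ns_1+100s_2^2N^{1-\delta/3}.
\]
Together with \eqref{eq:ker} and \eqref{eq:rhoI}, this gives
\[
\rho_{F_i}(S)\ge0.9\,N|S|-11|S|^2N^{1-\delta/3}\ge0.8\,N|S|.\qedhere
\]
\end{proof}

Equivariance turns this approximate statement into an exact one, which survives a large loss of dimension.

\begin{proposition}\label{prop:robust}
Let $N\ge N_0(\delta)$. Let $\CW(A)\subset F_i$ be a constructible family of subspaces of codimension at most $N^{1+\delta/10}$, defined for generic $A$ and depending only on the conjugacy class of $A$. Then $\rho(\CW(A))\ge2N-1$ for generic $A$.
\end{proposition}

\begin{proof}
Write $\CW=\CW(A)$. On pairs with $|S|\le N^{\delta/5}$, consider $\phi(S)=\rho_\CW(S)-0.7\,N|S|$. By Lemma~\ref{lem:expand},
\[
\phi(S)\ge0.1\,N|S|-N^{1+\delta/10}.
\]
Since $\phi(0)=0$, every minimizer of $\phi$ has $|S|\le10N^{\delta/10}\le\frac12N^{\delta/5}$. The sum of two minimizers is therefore in the domain of $\phi$, and it is a minimizer by \eqref{eq:submod}.

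So there is a largest minimizer. Its two components depend constructibly and equivariantly on $A$, and they have dimension less than $N$. By Lemma~\ref{lem:equiv} with $t=1$, both are zero. Hence $\phi(S)>0$ for every nonzero $S$ in the domain. In particular $\rho(\CW)>0$, and by monotonicity $\rho_\CW(S)>2.1\,N$ whenever $|S|\ge3$.

If $\rho(\CW)\le2N-2$, Lemma~\ref{lem:contact} would give a pair with $|S|\ge3$ and $\rho_\CW(S)\le2N-2$. This is impossible.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $2^L/L\le K\le2^{L+1}$. Parts (i) and (iii) follow from Corollary~\ref{cor:approx} with $\CK=\CS$, together with the monotonicity of $k_\CS$.

For part (ii) we may assume $\delta<1/100$. The case $N=1$ follows by considering $x^L$ and $y^L$. Put
\[
\CS_0=\{P\in\CS:\Tr P\text{ vanishes identically on }M_1^2\}.
\]
This subspace has codimension at most $(L+1)^2$ in $\CS$. We prove by induction the stronger statement
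\begin{equation}\label{eq:goal}
r_{\CS_0}(N)=N^2+1\qquad\text{for }2\le N\le\sqrt K-K^\delta .
\end{equation}
The start of the induction is an infinitesimal version of the fundamental theorem of matrix product states \cite{PVWC,CMS}.

\begin{lemma}\label{lem:base}
If $2\le N\le2^{\lfloor L/10\rfloor}$, then $r_{\CS_0}(N)=N^2+1$.
\end{lemma}

\begin{proof}
Let $\ell=2\lceil\log_2N\rceil$, so that $4\ell+2\le L$. For generic $A$, both matrices are invertible, they do not commute, and $F_s$ evaluates onto $M_N$ for all $s\ge\ell$. Let $Y\in M_N^2$ be a direction in which every $\Tr P$, $P\in\CS_0$, has zero derivative at $A$. It suffices to show that $Y_a=[G,A_a]$ for some $G$.

Write $\partial f$ for the derivative of $f(A)$ in the direction $Y$. Let $f$ be homogeneous of degree at most $2\ell$, with $f(A)=0$. Consider
\[
P=f\,x^e\,u\,[x,y]\,v\in\CS_0,
\]
where $|u|=|v|=\ell$ and $e$ makes the degree equal to $L$. Then $\Tr\big(\partial f\,A_x^e\,u(A)[A_x,A_y]v(A)\big)=0$ for all $u,v$. Hence $\partial f=0$.

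For $\ell\le s\le2\ell$ there are thus linear maps $\partial_s:M_N\to M_N$ with $\partial f=\partial_s(f(A))$ on $F_s$. They satisfy
\[
\partial_{2\ell}(QQ')=\partial_\ell(Q)Q'+Q\,\partial_\ell(Q').
\]
Taking $Q=I$ and then $Q'=I$ shows that $\partial_\ell(I)$ is a scalar $z$. It follows that $\partial_\ell-z$ is a derivation of $M_N$, so it equals $[G,\cdot\,]$ for some $G$.

After subtracting $[G,A_a]$ from $Y_a$, we have $\partial_\ell=z$. The Leibniz rule now gives, for both letters $a$ and all $Q$,
\[
(\partial_{\ell+1}-z)(Q)=Y_aA_a^{-1}Q=QA_a^{-1}Y_a .
\]
Hence $Y=z'A$ for a scalar $z'$. Some $P=x^eu[x,y]v$ of degree $L$ has $\Tr P(A)\ne0$. Its derivative in the direction $Y$ is $Lz'\Tr P(A)$, so $z'=0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
By \eqref{eq:upper} and Lemma~\ref{lem:base}, it remains to prove
\begin{equation}\label{eq:step}
k_{\CS_0}(N+1)\le k_{\CS_0}(N)-(2N+1)\qquad\text{for }2^{\lfloor L/10\rfloor}\le N\le\sqrt K-K^\delta .
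\end{equation}
Let $i$ be as in \eqref{eq:i}, and put $j=L-i-4$. For large $L$ we have $j\ge0.48L$. Let $A\in M_N^2$ be generic.

\smallskip\noindent\emph{Step 1: The reserve.}
Let $\Omega$ be the set of necklaces in $\CS$ that can be written as $y\,p\,y\,q$, where $q$ contains at least $j-1$ letters $x$ and at most one letter $y$. Then
\[
|\Omega|\le L^22^{i+4}\le32L^2K^{(1+\delta)/2}.
\]
Let $\CK$ consist of those $P\in\CS_0$ whose coefficients vanish on $\Omega$. Since $K-N^2\ge K^{1/2+\delta}$, for large $L$ we have
\[
\dim\CK\ge K-(L+1)^2-|\Omega|\ge\max\{N^2,\,2^L/(4L)\}.
\]
So \eqref{eq:approx} applies to $\CK$. We also have $\dim\CK\le K-|\Omega|$.

Let $R(A)\subset\C^\Omega$ be the image of $\CS_0(A)$ under restriction of the coefficients to $\Omega$. The kernel of this restriction is $\CK(A)$. By \eqref{eq:jac} and \eqref{eq:approx},
\begin{equation}\label{eq:reserve}
\dim R(A)=k_{\CS_0}(N)-k_\CK(N)\ge|\Omega|-CL^5N .
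\end{equation}

\smallskip\noindent\emph{Step 2: Three families of words.}
Call a word \emph{good} if it does not contain $\lceil L/10\rceil$ consecutive letters $x$. At most $L2^{i+1-L/10}\le N$ words of any given length up to $i+1$ are not good. Write $j+1=j_1+j_2$ with $|j_1-j_2|\le1$. For good $p$, define
\begin{align*}
w_1(p)&=x^{j}\,y^2\,p\,y^2, & |p|&=i,\\
w_2(p)&=x^{j-1}\,y^2\,p\,y^2, & |p|&=i+1,\\
w_3(p)&=x^{j_1}y\,x^{j_2}\,y^2\,p\,y^2, & |p|&=i-2 .
\end{align*}
These words have length $L$ and their necklaces lie in $\Omega$. The long runs of $x$ identify both the family and the starting point. So the necklaces are distinct and have no rotational symmetry.

Intersect $R(A)$ with the coordinate subspace of each family, and identify $w_s(p)$ with $p$. We obtain subspaces
\[
\CW_1\subset F_i,\qquad\CW_2\subset F_{i+1},\qquad\CW_3\subset F_{i-2},
\]
which depend only on the conjugacy class of $A$. By \eqref{eq:reserve}, their codimensions are at most $CL^5N\le N^{1+\delta/10}$. Here we used $N\ge2^{\lfloor L/10\rfloor}$.

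Proposition~\ref{prop:robust} gives $\rho(\CW_1)\ge2N-1$. The spaces $\CW_2$ and $\CW_3$ are nonzero, since $2^{i-2}\ge N^{1+\delta}/4$. By Lemma~\ref{lem:words}, their nonzero elements do not vanish at $A$.

\smallskip\noindent\emph{Step 3: Adding one large eigenvalue.}
We apply Lemma~\ref{lem:glue}(ii) to $\CS_0$, with $A'=(\lambda,\mu)\in\C^2$, $B=(0,b)$ and $D=(0,c)$. By \eqref{eq:hess}, $H_P(B,D)=c\,h(\lambda,\mu)\,b$, where
\[
h(\lambda,\mu)=\sum_{p,q}P[y\,p\,y\,q]\;q(\lambda,\mu)\,p(A).
\]
Restrict $P$ to the preimage of $\CW_1\oplus\CW_2\oplus\CW_3$ in $\CS_0(A)$. Let $(f_1,f_2,f_3)$ be the image of $P$, and put $G_s=A_yf_s(A)A_y$.

At $\mu=0$, the words $q$ that contribute to $h$ are the maximal runs of $x$. Those that contribute to $\partial_\mu h$ consist of two maximal runs, possibly empty, separated by one $y$. Necklaces outside $\Omega$ contribute $O(\lambda^{j-2})$ to both. Reading off the runs of $w_1,w_2,w_3$, we find as $\lambda\to\infty$ that
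\begin{align*}
h(\lambda,0)&=\lambda^jG_1+\lambda^{j-1}G_2+O(\lambda^{j-2}),\\
\partial_\mu h(\lambda,0)&=\lambda^{j+1}G_3+O(\lambda^j).
\end{align*}

At $\mu=0$, the map
\[
P\mapsto\Big(\lambda^{-j}hb,\ \ \lambda^{-j}ch,\ \ \lambda^{1-j}c\,(jh-\lambda\partial_\lambda h)\,b,\ \ \lambda^{-j-1}c\,(\partial_\mu h)\,b\Big)
\]
is a linear function of $\nabla_{A',B,D}H_P$. As $\lambda\to\infty$ it converges to
\[
P\mapsto\big(G_1b,\ cG_1,\ cG_2b,\ cG_3b\big).
\]
The elements $f_1,f_2,f_3$ vary independently, and $A_y$ is invertible. By Step~2, for generic $(b,c)$ the limit has rank at least $(2N-1)+1+1$. So for large $\lambda$, the map $P\mapsto\nabla_{A',B,D}H_P$ has rank at least $2N+1$ on $\CS_0(A)$. Lemma~\ref{lem:glue}(ii) yields \eqref{eq:step}. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mps}]
Fix a small $\delta>0$. The finitely many lengths $L<L_0(\delta)$ exclude only finitely many $N$, by \cite[Corollary~3.18]{CMS}. For every other $L$, an exceptional $N$ lies in the window
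\begin{equation}\label{eq:window}
\sqrt K-K^\delta<N<\sqrt K+CL^6 .
\end{equation}
By \eqref{eq:count}, these windows together contain $O_\delta(n^{2\delta})$ integers below $n$. Since $\delta$ is arbitrary, the exceptional set is thin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:field} and Corollary~\ref{cor:elliptic}}

Let $\KK_L\subset\KK$ be the field generated by the traces of words of length at most $L$.

\begin{lemma}\label{lem:plusone}
If $L\ge5$ and $r_{\CC_{\le L}}(N)=N^2+1$, then $\KK_{L+1}=\KK$.
\end{lemma}

\begin{proof}
By hypothesis, $\KK$ is algebraic over $\KK_L$. Consider the vector fields
\[
\eta=(A_x^2,\,0),\qquad \xi_p=(0,\,A_yA_x^p)\quad(p\ge1)
\]
on $M_N^2$, acting as derivations of $\KK$. Both $\eta$ and $\xi_1$ raise the length of a word by one, so they map $\KK_L$ into $\KK_{L+1}$.

Let $\xi$ be one of these two derivations. Let $z\in\KK_{L+1}$ have minimal polynomial $Q(u)=\sum_kq_ku^k$ over $\KK_L$. Then
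\[
\xi z=-\frac{\sum_k(\xi q_k)z^k}{Q'(z)}\in\KK_{L+1}.
\]
So $\KK_{L+1}$ is stable under $\eta$ and $\xi_1$. Since $[\eta,\xi_p]=p\,\xi_{p+1}$, it is stable under every $\xi_p$.

For $s=2,3$, define a linear map $\Theta_s:\C[u_1,\dots,u_s]\to\KK$ by
\[
\Theta_s(u_1^{a_1}\cdots u_s^{a_s})=\Tr\big(A_yA_x^{a_1}\cdots A_yA_x^{a_s}\big).
\]
Then $\xi_p\Theta_s(f)=\Theta_s\big((u_1^p+\dots+u_s^p)f\big)$. As a module over the symmetric polynomials, $\C[u_1,\dots,u_s]$ is generated in degrees at most $s(s-1)/2\le3$. These generators correspond to words of length at most $6$. Hence the images of $\Theta_2$ and $\Theta_3$ lie in $\KK_{L+1}$.

It is classical that these traces generate $\KK$, and we recall why. The matrices $e_{ab}=A_x^aA_yA_x^b$, $0\le a,b<N$, are generically a basis of $M_N$. To see this, take $A_x$ diagonal with distinct entries and $A_y$ with no zero entry. All the traces $\Tr(e_{ab}e_{a'b'})$, $\Tr(e_{ab}A_xe_{a'b'})$ and $\Tr(e_{ab}A_ye_{a'b'})$ lie in the images of $\Theta_2$ and $\Theta_3$. So in this basis, the operators of left multiplication by $A_x$ and $A_y$ have entries in $\KK_{L+1}$. Left multiplication by $w(A)$ has trace $N\Tr w(A)$. Thus every trace lies in $\KK_{L+1}$.
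\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
The field $\KK$ has transcendence degree $N^2+1$, so $\beta(N)\ge L_N$. For large $N$, \eqref{eq:count} gives $\dim\CC_{\le L_N+1}\ge\frac32N^2$. Theorem~\ref{thm:main}(ii) therefore applies at $L=L_N+1$, and Lemma~\ref{lem:plusone} gives $\beta(N)\le L_N+2$.

If $N$ avoids the windows \eqref{eq:window} for $\CS=\CC_{\le L}$, then Theorem~\ref{thm:main}(ii) applies already at $L=L_N$. As in the proof of Corollary~\ref{cor:mps}, the set of $N$ with $\beta(N)>L_N+1$ is thin.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:elliptic}]
The pairs $(X,X^*)$ form a real form of $M_N^2$, on which our law has a density. So a nonzero polynomial on $M_N^2$ is almost surely nonzero at $(X,X^*)$. In particular, the differential of $T_L$ almost surely has rank $r_{\CC_{\le L}}(N)$. If this rank is $K$, then $T_L(X)$ has a density. If $K>N^2+1$, then $T_L(X)$ lies in a proper algebraic subset of $\R^K$, and its law is singular.

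For large $N$ we have $\dim\CC_{\le L_N-2}\le\frac23N^2$. So Theorem~\ref{thm:main}(i) applies at $L=L_N-2$. Taking marginals proves (i).

Now let $L\ge\beta(N)$. For each word $w$ there are polynomials $f_w,g_w$ such that
\[
g_w(T_L(X'))\,\Tr w(X',X'^*)=f_w(T_L(X'))\qquad\text{for all }X'\in M_N,
\]
and $g_w\circ T_L$ is not identically zero. Almost surely $g_w(T_L(X))\ne0$ for all $w$. On this event, $T_L(X')=T_L(X)$ implies that all words in the matrix and its adjoint have the same traces for $X'$ as for $X$. By Specht's theorem \cite{Spe}, the two matrices are unitarily similar. With Theorem~\ref{thm:field}, this proves (ii).

Finally, suppose that $N$ is large and avoids the windows \eqref{eq:window}. Then Theorem~\ref{thm:main}(i) applies at $L=L_N-1$. At $L=L_N$ we have $K>N^2+1$, and $\beta(N)\le L_N+1$. This proves the last assertion.
\end{proof}

\end{document}
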